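\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\WW}{\mathcal W}
\newcommand{\YY}{\mathcal Y}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\allowdisplaybreaks

\title{Accelerated Softmax Attention with Symmetric Data at Rest:\\
A Sharp Criterion for Global Finite-Energy Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein, Maier, Li and Steidl formulated accelerated softmax attention as a damped
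Hamiltonian system on probability densities. They left open whether it has
trajectories and whether its domain is preserved. We study the phase-space form of
this system, started at rest from a symmetric law $\rho_0$ on $\R^d$. Central
symmetry suffices if the eigenvalues of the value matrix have one sign and ratios
below $3+2\sqrt2$. For the other admissible matrices we require invariance under
further reflections. We prove that the lifespan of symmetric finite-energy solutions
is comparable to the supremum of all $L$ for which
$\iint e^{x\cdot Ay+L|x|}\d\rho_0\d\rho_0$ is finite, where $A$ is the query--key
matrix. A global solution of this kind exists if and only if the integral is finite
for every $L$, whatever the damping. Finite energy alone does not give even a local
one. The proof rests on an entropy built from the kinetic energy and the radial
momentum of each token. For finite-energy centered Gaussians whose covariance
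commutes with $A$ in normalized coordinates, the solution is unique among those with
sublinear velocities. It is also the limit of the system with $N$ independent tokens,
at a polynomial rate, on every bounded interval of depths. Without the geometric
correction, the Gaussian solution with the same data blows up in finite time under
any bounded damping.
\end{abstract}

\section{Introduction}

This paper builds a solution theory for accelerated softmax attention with symmetric
data. It shows that the geometry of the model removes a blow-up that ordinary
attention exhibits. We begin with the origin of the model.

When depth is treated as time, a stack of attention layers becomes a system of
interacting tokens, and many tokens are described by a transport equation
\cite{SABP,GLPR}. Castin, Ablin, Carrillo and Peyr\'e \cite{CACP} prove that this
equation is well posed for compactly supported laws. Unbounded laws behave
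differently. If the query, key and value matrices all equal the identity, every
nondegenerate Gaussian solution blows up in finite time.

The transport equation is formally a gradient flow for the softmax--Wasserstein
metric. Stein, Maier, Li and Steidl \cite{SMLS}, following \cite{SLS}, add inertia in
this metric. They obtain a damped Hamiltonian PDE, whose finite-token version
underlies the SympFormer architecture. It differs from attention with plain momentum
\cite{ZPR} by a connection term, the \emph{geometric correction}. For linear
attention they reduce the PDE to matrix equations and prove blow-up. For softmax
attention they identify states at which the Hamiltonian equations make sense, and
leave the construction of trajectories open \cite[Sec.~10]{SMLS}.

There are three obstacles. The force is exponential in the positions and quadratic in
the velocities. The Hamiltonian is unbounded below, so its decay confines nothing.
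Finally, a group of tokens at distance $r$ from the origin multiplies its energy at a
rate of order $r$. Any energy that travels quickly to the tails can therefore destroy
the solution. We are led to ask:
\emph{For which token distributions does accelerated softmax attention exist at all
depths, and does it then describe networks with many tokens?}

\paragraph{Main results.}
All results concern tokens that start at rest, with continuous nonnegative damping.
They use the symmetry assumption (S) of Section~\ref{sec:model}. If the value matrix
is a multiple of the identity, or close to one, (S) only asks that $\rho_0$ be even.

\medskip\noindent
\textbf{1. A sharp criterion for existence.}
Let $L_*$ be the critical exponential moment of the interaction energy of $\rho_0$.
The lifespan of symmetric finite-energy solutions lies between two constant multiples
of $L_*$, and a global one exists exactly when $L_*=\infty$
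(Theorem~\ref{thm:main}). This covers all compactly supported laws and all
finite-energy Gaussians that satisfy (S). It also gives a state that is admissible in
the sense of \cite{SMLS} and has lifespan zero (Example~\ref{ex:zero}).

\medskip\noindent
\textbf{2. Bounds that do not depend on the number of tokens.}
In a symmetric token system, exponential moments of the energy propagate, and their
exponent decreases at a fixed finite rate (Theorem~\ref{thm:uniform}). The main tool
is the entropy inequality of Proposition~\ref{prop:entropy}.

\medskip\noindent
\textbf{3. A mean-field limit at every depth.}
Suppose that $\rho_0$ is comparable to a centered finite-energy Gaussian, that the
covariance and the attention matrix are diagonal in normalized coordinates, and that
$\rho_0$ is even in each coordinate. Then there is exactly one solution with sublinear
velocities. It approximates all $N$ independently drawn tokens at a polynomial rate
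(Theorem~\ref{thm:gauss}). If the geometric correction is dropped and the damping is
bounded, the Gaussian solution blows up (Proposition~\ref{prop:control}).

\medskip\noindent
Our solutions live in phase space, where token paths may cross. We do not prove that
they come from a single-valued potential, and we prove uniqueness only in the setting
of the third result. We do not know whether (S) can be removed.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:finite} contains the
finite-token estimates, Section~\ref{sec:lifespan} the existence theory, and
Section~\ref{sec:gauss} the mean-field limit. Earlier work is discussed in
Section~\ref{sec:related}. The proofs occupy
Appendices~\ref{app:finite}--\ref{app:gauss}.

\part{The Model and Its A Priori Estimates}

\section{Accelerated Softmax Attention as a Dynamical System}\label{sec:model}

This section passes from the density equations to their characteristics and
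introduces the symmetry assumption.

\paragraph{Density equations.}
As in \cite{SMLS}, the query--key matrix $A$ is symmetric and invertible, and the
value matrix $V$ is such that $B=VA^{-1}$ is symmetric positive definite. The
substitution $x=B^{1/2}\tilde x$ turns both $A$ and $V$ into $B^{1/2}AB^{1/2}$. We
work in these \emph{normalized coordinates} throughout. Thus $B=I_d$, and $A=V$ has the
eigenvalues of the original value matrix. Let $\alpha\in C([0,\infty);[0,\infty))$ and
$Z_\rho(x)\coloneqq\int e^{x\cdot Ay}\d\rho(y)$. The system of
\cite[Sec.~6.2]{SMLS} reads
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
&\partial_t\rho+\nabla\cdot\bigl(\rho\,\nabla\Phi/Z_\rho\bigr)=0,\\
&\partial_t\Phi+\alpha\Phi=Z_\rho-\frac{|\nabla\Phi|^2}{2Z_\rho}
+\frac12\int e^{x\cdot Ay}\frac{|\nabla\Phi(y)|^2}{Z_\rho(y)^2}\d\rho(y).
\end{aligned}\right.
\end{equation}
Its interaction energy is $-\frac12\int Z_\rho\d\rho$. We take $\Phi_0=0$, as is usual
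for Nesterov's method.

\paragraph{Characteristics.}
Let $X_t(a)$ and $U_t(a)$ be the position and velocity of the token that starts at
$a$. Set $\rho_t=(X_t)_\#\rho_0$ and $P_t=Z_{\rho_t}(X_t)U_t$, which stands for
$\nabla\Phi_t(X_t)$. The characteristic system of \eqref{eq:pde} is
\begin{equation}\label{eq:char}
\left\{\begin{aligned}
&\dot X=U,\qquad X_0(a)=a,\qquad U_0=0,\\
&\dot P(a)+\alpha P(a)=\frac12\int\bigl(2+|U(a)|^2+|U(b)|^2\bigr)
e^{X(a)\cdot AX(b)}AX(b)\d\rho_0(b).
\end{aligned}\right.
\end{equation}

\begin{definition}[Solutions]\label{def:sol}
Let $\rho_0$ be a probability measure. A \emph{solution} on $[0,T]$ is a measurable
family of $C^1$ paths $(X(a),U(a))$ that satisfies \eqref{eq:char} for
$\rho_0$-a.e.\ $a$, with
\begin{equation}\label{eq:moments}
\sup_{t\le T}\int e^{R|X_t|}(1+|U_t|^3)\d\rho_0<\infty\qquad\text{for all }R>0.
\end{equation}
It has \emph{finite energy} if
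$\sup_{t\le T}\int Z_{\rho_t}(X_t)(1+|U_t|^2)\d\rho_0<\infty$. For a \emph{global}
solution, these properties are required for every $T$.
\end{definition}

By \eqref{eq:moments} and uniform integrability, $Z_{\rho_t}(x)$ is $C^1$ in $(t,x)$
and may be differentiated under the integral. Hence the second line of
\eqref{eq:char} is equivalent to
\begin{equation}\label{eq:acc}
\dot U(a)+\alpha U(a)=\int\frac{e^{X(a)\cdot AX(b)}}{Z_{\rho_t}(X(a))}
F\bigl(X(a),U(a),X(b),U(b)\bigr)\d\rho_0(b),
\end{equation}
where
\[
F(x,u,y,v)\coloneqq Ay+\Bigl[\tfrac12(|u|^2+|v|^2)Ay-(u\cdot Ay+v\cdot Ax)\,u\Bigr].
\]
If $\rho_0$ is the empirical measure of $N$ points, \eqref{eq:acc} is the damped
Newton equation of \cite[Sec.~6.3]{SMLS}, which we call the \emph{$N$-token system}.
The bracket in $F$ is its geometric correction.

\paragraph{Symmetry.}
Our standing assumption is the following.
\begin{itemize}
\item[(S)] There is an orthogonal splitting $\R^d=E_1\oplus\dots\oplus E_p$ into
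$A$-invariant subspaces such that each $A|_{E_r}$ is definite, with condition number
less than $3+2\sqrt2$. The law $\rho_0$ is invariant under the group $G$ of maps that
act as $\pm\mathrm{Id}$ on each $E_r$.
\end{itemize}
For $p=1$ this says that $\rho_0$ is even. With one-dimensional blocks, every
admissible $A$ is allowed. A solution is \emph{symmetric} if $X_t(ga)=gX_t(a)$ for all
$g\in G$.

We have $|A|=Ag$ for some $g\in G$. The substitution $b\mapsto gb$ in \eqref{eq:char}
shows that $A$ and $|A|$ have the same symmetric solutions, with the same
$Z_{\rho_t}$. When dealing with symmetric solutions, we therefore assume $A\succ0$.

\section{Finite-Token Dynamics: Virial Identity and Entropy}\label{sec:finite}

The goal of this section is a bound on the energy that is independent of the number
and the masses of the tokens. We first record two balance laws, then combine them
into an entropy, and finally close the estimate. Unless other arguments are shown,
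constants in this section and in Appendix~\ref{app:finite} depend only on $A$ and the
splitting.

\paragraph{Balance laws.}
Let $\rho_0=\sum_im_i\delta_{a_i}$ be a finitely supported, $G$-invariant probability
measure with all $a_i\neq0$. Then \eqref{eq:acc} is an ODE with a unique maximal
solution $(x_i,u_i)$, which is symmetric by uniqueness. We call it a \emph{symmetric
token system}. Write $x^r$ for the component of $x$ in $E_r$, and set
\begin{gather*}
\ell_{ij}=x_i\cdot Ax_j,\qquad \pi_{ij}=m_im_je^{\ell_{ij}},\qquad
Z_i=\sum_jm_je^{\ell_{ij}},\qquad M=\sum_{i,j}\pi_{ij},\qquad s_i=|u_i|^2,\\
S=\bigoplus_r\frac{\|A|_{E_r}\|}{\|A\|}\mathrm{Id}_{E_r},\qquad
\tau(x,y)=\bigoplus_r\tanh(x^r\cdot Ay^r)\,\mathrm{Id}_{E_r},\qquad
\sigma(x,y)=Sx\cdot A\tau(x,y)y .
\end{gather*}
Let $c_S\in(0,1]$ be the least eigenvalue of $S$. Since $z\tanh z\ge\tanh^2z$,
\begin{equation}\label{eq:sigma}
\sigma\ge c_S\,x\cdot A\tau y\ge c_S\|\tau\|^2\ge0 .
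\end{equation}
We write $\tau_{ij},\sigma_{ij}$ for the values at $(x_i,x_j)$. The central quantities
are twice the kinetic energy of a token, its radial momentum, and their ratio:
\[
K_i\coloneqq Z_is_i,\qquad Q_i\coloneqq Z_i\,Sx_i\cdot u_i,\qquad
\lambda_i\coloneqq K_i/Q_i .
\]

\begin{lemma}[Energy and virial identities]\label{lem:balance}
Every symmetric token system satisfies
\begin{align}
\dot K_i+2\alpha K_i&=\sum_jm_je^{\ell_{ij}}
\bigl[(2+s_j)\,u_i\cdot A\tau_{ij}x_j-s_i\,u_j\cdot A\tau_{ij}x_i\bigr],\label{eq:K}\\
\dot Q_i+\alpha Q_i&=Z_i\,u_i\cdot Su_i
+\frac12\sum_jm_je^{\ell_{ij}}(2+s_i+s_j)\,\sigma_{ij}.\label{eq:Q}
\end{align}
Moreover:
\begin{enumerate}
\item $Z_i\ge1$ and $\sum_jm_je^{\ell_{ij}}\sigma_{ij}\ge c_SZ_i\log Z_i$.
\item $\frac{\d}{\d t}(\sum_im_iK_i-M)=-2\alpha\sum_im_iK_i$. In particular
$\sum_im_iK_i\le M$.
\item $x_i^r\cdot u_i^r\ge0$ for all $r$, so $|x_i|$ is nondecreasing. For $t>0$ we
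have $Q_i,\lambda_i>0$ and $|u_i|\le\lambda_i|x_i|$, and $\lambda_i\to0$ as
$t\downarrow0$.
\end{enumerate}
\end{lemma}

\paragraph{The entropy.}
The cubic terms in \eqref{eq:K} move energy between tokens. By \eqref{eq:Q}, such an
exchange also produces radial momentum. The next lemma says that, for tokens that are
close relative to their norm, production dominates unless the partner has a larger
ratio $\lambda$. Only here is the bound $3+2\sqrt2$ used.

\begin{lemma}[Nearby tokens]\label{lem:near}
There are $\delta\in(0,\frac12)$ and $R_1\ge1$ with the following property. If
$|x|\ge R_1$ and $|x-y|\le\delta|x|$, then $\sigma(x,y)\ge\delta|x|^2$. If in addition
$\lambda>0$, $|u|^2=\lambda\,Sx\cdot u$ and $|v|^2\le(1+\delta)\lambda\,Sy\cdot v$,
then
\[
|v|^2\,u\cdot A\tau y-|u|^2\,v\cdot A\tau x
\le(1-\delta)\frac\lambda2\bigl(|u|^2+|v|^2\bigr)\sigma .
\]
\end{lemma}

The remaining interactions are controlled by interactions at short range. Put
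$\beta\coloneqq\lambda_{\min}(A)/4$. Given a partition of $\R^d$ into a grid of cubes,
write $x\sim y$ if $x$ and $y$ lie in the same cube.

\begin{lemma}[Localization]\label{lem:cell}
Let the cubes have side $\varepsilon\in(0,1]$. For every probability measure $\rho$
and every measurable $f\ge0$,
\begin{gather}
\iint e^{x\cdot Ay+\beta|x-y|^2}f(x)f(y)\d\rho\d\rho
\le C(\varepsilon)\iint_{x\sim y}e^{x\cdot Ay}f(x)f(y)\d\rho\d\rho,\label{eq:cell}\\
\int e^{\beta|x|^2}\d\rho\le C\Bigl(\int Z_\rho\d\rho\Bigr)^{1/2}.\label{eq:tail}
\end{gather}
\end{lemma}

Together these lemmas show that the convex function
$K_i\lambda_i^k=K_i^{k+1}/Q_i^k$ acts as an entropy.

\begin{proposition}[Entropy inequality]\label{prop:entropy}
There are $c_0>0$ and $C_0\ge1$, and for every $L\ge0$ a number $k_0(L)$, with the
following property. Let $k\ge k_0(L)$, and let $\omega\colon\R^d\to(0,\infty)$ have an
$L$-Lipschitz logarithm. Set $\omega_i=\omega(x_i)$ and
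\[
D_i\coloneqq s_i\lambda_i^{k+1},\qquad
\DD\coloneqq\sum_{i,j}\pi_{ij}\,\omega_iD_i(1+\sigma_{ij}).
\]
Then every symmetric token system satisfies, for $t>0$,
\[
\sum_im_i\omega_i\frac{\d}{\d t}\bigl(K_i\lambda_i^k\bigr)
\le-c_0k\,\DD+C_0^k\sum_{|x_i|\ge k}m_i\omega_iZ_i|x_i|^{1-k}
+C(L,k)\,\omega(0)M^{(k+3)/2}.
\]
\end{proposition}

It is essential that $C_0$ does not depend on $L$. This is what makes the rate
$\kappa$ in the next theorem independent of the data.

\begin{theorem}[Bounds independent of the number of tokens]\label{thm:uniform}
There is $\kappa>0$ with the following property. Let $0<\kappa T<L_0$, and consider a
symmetric token system with $\int e^{L_0|x|}Z_{\rho_0}\d\rho_0\le H$. Then the system
exists on $[0,T]$, and
\begin{equation}\label{eq:uniform}
\sum_im_iZ_i\bigl(1+|u_i|^6\bigr)e^{(L_0-\kappa t)|x_i|}\le C(L_0,T,H)
\qquad(0\le t\le T).
\end{equation}
\end{theorem}

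By \eqref{eq:tail}, the tokens of norm above $R$ then have total mass at most
$C(L_0,T,H)e^{-\beta R^2}$. The exponent $\beta$ does not deteriorate with depth.

\part{Mean-Field Dynamics}

\section{Finite-Energy Solutions: Lifespan and Global Existence}\label{sec:lifespan}

We now state the main theorem and apply it to two families of data. The proof is in
Appendix~\ref{app:lifespan}. With the convention $\sup\emptyset=0$, define
\begin{align*}
L_*(\rho)&\coloneqq\sup\Bigl\{L\ge0:\int e^{L|x|}Z_\rho\d\rho<\infty\Bigr\},\\
T_*(\rho_0)&\coloneqq\sup\{T>0:\text{there is a symmetric finite-energy solution on }[0,T]\}.
\end{align*}

\begin{theorem}[Lifespan and global existence]\label{thm:main}
Assume \textup{(S)}. There are $\kappa,\kappa'>0$, depending only on $A$ and the
splitting, such that the following hold for every damping $\alpha$.
\begin{enumerate}
\item (Existence) If $0<\kappa T<L_*(\rho_0)$, there is a symmetric finite-energy
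solution on $[0,T]$. It is a limit in law of symmetric token systems and satisfies
$L_*(\rho_t)\ge L_*(\rho_0)-\kappa t$. Its Hamiltonian
$\mathcal H_t=\frac12\int Z_{\rho_t}(X_t)(|U_t|^2-1)\d\rho_0$ obeys
\[
\mathcal H_t=\mathcal H_0-\int_0^t\alpha_s\int Z_{\rho_s}(X_s)|U_s|^2\d\rho_0\d s .
\]
\item (Lifespan) $L_*(\rho_0)/\kappa\le T_*(\rho_0)\le L_*(\rho_0)/\kappa'$.
\item (Global existence) A global symmetric finite-energy solution exists if and only
if $L_*(\rho_0)=\infty$.
\end{enumerate}
\end{theorem}

The constructed solutions thus preserve the condition $L_*=\infty$. This condition
holds for compactly supported laws and, more generally, whenever
$\int e^{\theta x\cdot|A|x}\d\rho_0<\infty$ for some $\theta>\frac12$.

\begin{example}[Gaussian tails]\label{ex:gauss}
Let $\rho_0$ satisfy \textup{(S)} and have a density with respect to $\NN(0,\Sigma)$,
$\Sigma\succ0$, that is bounded above and away from zero. Then
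$Z_{\rho_0}\asymp\exp(\frac12x\cdot A\Sigma Ax)$. If
\begin{equation}\label{eq:gap}
\Sigma^{-1}-A\Sigma A\succ0,
\end{equation}
then $L_*=\infty$, and otherwise the energy is infinite. Condition \eqref{eq:gap}
appears in \cite[Sec.~6.2]{SMLS} as a condition on a single state. Here it yields a
solution with finite energy at all depths.
\end{example}

\begin{example}[An admissible state with lifespan zero]\label{ex:zero}
Let $d=1$, $A=1$ and $\rho_0\propto e^{-x^2/2}(1+x^2)^{-2}$. Then
\[
Z_{\rho_0}\asymp e^{x^2/2}(1+x^2)^{-2},\qquad \rho_0/Z_{\rho_0}\asymp e^{-x^2},\qquad
\rho_0Z_{\rho_0}\asymp(1+x^2)^{-4}.
\]
So the energy is finite, and the mobility $\rho_0/Z_{\rho_0}$ satisfies a Poincar\'e
inequality. The function $\Gamma=(\log Z_{\rho_0})'$ and its derivative are the mean
and variance of the law proportional to $e^{-(y-x)^2/2}(1+y^2)^{-2}\d y$. Hence
$\Gamma=x+O(1)$, $\Gamma'=O(1)$ and
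$\int Z_{\rho_0}|(\rho_0\Gamma)'|^2/\rho_0\d x<\infty$. At $\Phi=0$, these are the
conditions for the regular Hamiltonian formulation in \cite[Sec.~6.2]{SMLS}. However,
$L_*(\rho_0)=0$. No symmetric finite-energy solution exists on any interval.
\end{example}

\section{Gaussian Tokens: Uniqueness and the Mean-Field Limit}\label{sec:gauss}

This section returns to finite networks, now with independent tokens. Such a sample is
not symmetric, so Section~\ref{sec:finite} does not apply to it. We compare it
directly with the mean-field solution. Proofs are in Appendix~\ref{app:gauss}.

Call a global solution \emph{sublinear} if for all $T,\varepsilon>0$ there is $C$ such
that $\sup_{t\le T}|U_t(a)|\le\varepsilon|a|+C$ for $\rho_0$-a.e.\ $a$.

\begin{theorem}[Uniqueness and propagation of chaos]\label{thm:gauss}
Let $A$ and $\Sigma\succ0$ be diagonal, with $\vartheta\coloneqq\|\Sigma A\|<1$. Let
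$\rho_0$ have a density with respect to $\NN(0,\Sigma)$ that is even in each
coordinate and bounded above and away from zero.
\begin{enumerate}
\item (Well-posedness) There is exactly one sublinear solution, up to null sets. It is
symmetric, has finite energy, and satisfies $|U_t(a)|^2\le C_T\log(2+|a|)$ for
$t\le T$.
\item (Mean-field limit) Start the $N$-token system at rest from independent samples
$a_1,\dots,a_N$ of $\rho_0$. Fix $T>0$ and $0<\eta<(1-\vartheta)^2/2$. With
probability tending to one as $N\to\infty$, the system exists on $[0,T]$ and
\[
\max_{i\le N}\,\sup_{t\le T}
\bigl(|x_i(t)-X_t(a_i)|+|u_i(t)-U_t(a_i)|\bigr)\le N^{-\eta}.
\]
\end{enumerate}
\end{theorem}

The condition $\vartheta<1$ is \eqref{eq:gap}. If the original value matrix is a
multiple of the identity, then after a rotation the theorem applies to every
nondegenerate centered Gaussian of finite energy.

\paragraph{The role of the geometric correction.}
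Replacing $F$ by $Ay$ in \eqref{eq:acc} gives attention with plain momentum. This is
the continuous form of the correction-free scheme in \cite[Sec.~8.1]{SMLS}.

\begin{proposition}[Blow-up without the correction]\label{prop:control}
Let $A$ and $\Sigma\succ0$ be diagonal, let $\rho_0=\NN(0,\Sigma)$, and let $\alpha$
be bounded. With $F$ replaced by $Ay$, equation \eqref{eq:acc} has a Gaussian solution
starting at rest, and its covariance blows up in finite time.
\end{proposition}

\section{Related results}\label{sec:related}

\emph{Attention with unbounded tokens.}
The results we know of concern first-order dynamics or finitely many layers.
Well-posedness for compact supports is proved in \cite{GLPR,CACP}, and Gaussian
solutions are studied in \cite{CACP,AJZ}. Noncompact laws for attention with a
normalized Gaussian kernel are treated in \cite{NGA}. For sub-Gaussian tokens,
\cite{BLPV} bounds the sampling error of an attention layer, and \cite{CNF} proves
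stability and sampling bounds for a fixed number of layers. The exponent in
Theorem~\ref{thm:gauss} does not depend on the depth.

\emph{Inertial attention.}
Equation \eqref{eq:pde}, its Hamiltonian and its finite-token form are due to
\cite{SLS,SMLS}. The existence and blow-up theorems of \cite{SMLS} concern linear
attention. Other inertial models appear in \cite{ZPR,BH}. We are not aware of an
earlier existence theorem for \eqref{eq:pde} or \eqref{eq:char} with data of unbounded
support.

\emph{Methods.}
Several devices are borrowed. Equation \eqref{eq:Q} is a virial identity in the spirit
of Morawetz \cite{Mor}. Propagating high velocity moments is a classical route to
global solutions of Vlasov equations \cite{LP}. Exponential weights with a
time-dependent exponent are familiar from Gevrey estimates \cite{FT}, and the
logarithmic Gronwall argument from \cite{BKM}. The comparison with independent
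mean-field paths, in a maximum norm that weights positions by a logarithmic factor,
follows Lazarovici and Pickl \cite{LaP}. To our knowledge, the entropy inequality and
its use for attention are new.

\appendix

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:balance}}]
With $p_i=Z_iu_i$, we have
\[
\dot p_i+\alpha p_i=\frac12\sum_jm_je^{\ell_{ij}}(2+s_i+s_j)Ax_j,\qquad
\dot Z_i=\sum_jm_je^{\ell_{ij}}(u_i\cdot Ax_j+u_j\cdot Ax_i).
\]
Since $\dot K_i=2u_i\cdot\dot p_i-s_i\dot Z_i$ and $Q_i=Sx_i\cdot p_i$, this gives
\eqref{eq:K} and \eqref{eq:Q} with the identity in place of $\tau_{ij}$. Multiply this
version of \eqref{eq:K} by $m_i$ and sum. The cubic terms cancel, and what remains on
the right is $2\sum\pi_{ij}u_i\cdot Ax_j=\dot M$. This proves item~2.

To insert $\tau_{ij}$, let $c_j$ be scalars that are constant on $G$-orbits, and let
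$\xi_j$ be either $x_j$ or $u_j$. We claim that
\begin{equation}\label{eq:sym}
\sum_jm_je^{\ell_{ij}}c_j\xi_j=\sum_jm_je^{\ell_{ij}}c_j\tau_{ij}\xi_j .
\end{equation}
Indeed, put $z=x_i^r\cdot Ax_j^r$ and pair each $j$ with its image under the sign
change of $E_r$. Both $e^z\xi_j^r$ and $e^z\tanh(z)\xi_j^r$ average to
$\sinh(z)\xi_j^r$, and the other factors do not change. This proves \eqref{eq:sym},
and hence \eqref{eq:K} and \eqref{eq:Q}.

Since $\sum_jm_jx_j=0$, Jensen's inequality gives $Z_i\ge1$. By \eqref{eq:sigma},
\eqref{eq:sym} and convexity of $z\log z$,
\[
\sum_jm_je^{\ell_{ij}}\sigma_{ij}\ge c_S\sum_jm_je^{\ell_{ij}}\ell_{ij}
\ge c_SZ_i\log Z_i .
\]
Finally, \eqref{eq:Q} also holds with $S$ replaced by the projection onto $E_r$, again
with a nonnegative right-hand side. Thus $x_i^r\cdot u_i^r\ge0$. As $a_i\ne0$, we have
$\sigma_{ii}>0$ and $\dot Q_i(0)>0$. Hence $Q_i>0$ for $t>0$, and $K_i=O(t^2)$ gives
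$\lambda_i\to0$. The bound on $|u_i|$ follows from $s_i=\lambda_iSx_i\cdot u_i$ and
$\|S\|=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:near}}]
Treat $x'=\tau x$ and $y'=\tau y$ as free variables, so that $\sigma=Sx\cdot Ay'$.
Both claims are then homogeneous, and we may take $|x|=\lambda=1$.

First let $y=x'=y'=x$ and $\delta=0$. Put $z=Sx$ and write $Ax=\mu z+b$ with
$b\perp z$. By (S), the matrix $AS^{-1}$ is positive definite with condition number
$\chi<3+2\sqrt2$. The Kantorovich inequality gives
$\cos\angle(z,Ax)\ge2\sqrt\chi/(1+\chi)>1/\sqrt2$, that is, $|b|<\mu|z|$. The vectors
$u,v$ lie in the ball with center $z/2$ and radius $|z|/2$, so
$|b\cdot u|,|b\cdot v|\le|b||z|/2$. Also
$|v|^2z\cdot u-|u|^2z\cdot v=|u|^2(|v|^2-z\cdot v)\le0$. Therefore
\[
\frac{|v|^2u\cdot Ay'-|u|^2v\cdot Ax'}{|u|^2+|v|^2}\le\frac{|b||z|}2
<\frac{\mu|z|^2}2=\frac\sigma2 .
\]
The quotient extends continuously by $0$ at $u=v=0$, and all variables are bounded. By
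compactness, there is $\delta_0\in(0,\frac12)$ such that both claims hold, with
$\delta_0$ in place of $\delta$, whenever $y,x',y'$ lie within $\delta_0|x|$ of $x$.

It remains to check this closeness for $\tau x$ and $\tau y$. Let $|x-y|\le\delta|x|$
and $C=2\|A\|\|A^{-1}\|$. If $|x^r|\ge C\delta|x|$, then
$x^r\cdot Ay^r\ge\frac12\lambda_{\min}(A)|x^r|^2$, so $\tanh(x^r\cdot Ay^r)\to1$
uniformly as $|x|\to\infty$. Each other block contributes at most $2C\delta|x|$ to
$|\tau x-x|$. Moreover, $|\tau y-\tau x|\le\delta|x|$. It suffices to choose
$\delta\le\delta_0$ small and then $R_1$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cell}}]
We use the factorization
\[
e^{x\cdot Ay}=e^{x\cdot Ax/2}\,e^{y\cdot Ay/2}\,e^{-(x-y)\cdot A(x-y)/2}.
\]
For a cube $I$, let $f_I=\int_Ie^{x\cdot Ax/2}f\d\rho$. The left-hand side of
\eqref{eq:cell} is at most
\[
\sum_{I,J}e^{-\beta\operatorname{dist}(I,J)^2}f_If_J\le C(\varepsilon)\sum_If_I^2 .
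\]
The double integral on the right of \eqref{eq:cell} is at least $c\sum_If_I^2$. This
proves \eqref{eq:cell}. For $f=1$ and $\varepsilon=1$, it also gives
$f_I^2\le C\int Z_\rho\d\rho$. Since
$\int_Ie^{\beta|x|^2}\d\rho\le f_I\sup_Ie^{-\beta|x|^2}$, summing over $I$ yields
\eqref{eq:tail}.
\end{proof}

In the rest of this appendix the cubes have side $1$, and $i\sim j$ means
$x_i\sim x_j$. The first claim of Lemma~\ref{lem:near} implies
\begin{equation}\label{eq:same}
|x_i|^2\le C(1+\sigma_{ij})\qquad\text{for }i\sim j.
\end{equation}
We will follow \eqref{eq:cell} by
$\sum_{i\sim j}\pi_{ij}f_if_j\le\sum_{i\sim j}\pi_{ij}f_i^2$ when convenient.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:entropy}}]
We have
$\frac{\d}{\d t}(K_i\lambda_i^k)=\lambda_i^k[(k+1)\dot K_i-k\lambda_i\dot Q_i]$. The
damping contributes $-(k+2)\alpha K_i\lambda_i^k\le0$. By \eqref{eq:K} and
\eqref{eq:Q}, the sum to be estimated is at most
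$\sum_{i,j}\pi_{ij}\omega_i\Psi_{ij}$, where
\begin{align*}
\Psi_{ij}={}&(k+1)\lambda_i^k\bigl[(2+s_j)\,u_i\cdot A\tau y-s_i\,u_j\cdot A\tau x\bigr]
-\frac k2\lambda_i^{k+1}(2+s_i+s_j)\sigma-kc_SD_i .
\end{align*}
Here $x=x_i$, $y=x_j$, $\tau=\tau_{ij}$ and $\sigma=\sigma_{ij}$. We will use the
identity
\begin{equation}\label{eq:mean}
\lambda_i^k\lambda_j|u_i||u_j|=(\lambda_i/\lambda_j)^{(k-1)/2}\sqrt{D_iD_j}.
\end{equation}
Assume $k\ge2/\delta$, and let $R\ge2\max\{k,R_1\}$ be chosen below. Call $(i,j)$
\emph{central} if $|x|,|y|\le R$. Call a non-central pair \emph{near} if
$|x-y|\le\delta|x|$, and \emph{far} otherwise. Put $c_0=\frac14\min\{\delta/8,c_S/2\}$.
For each pair we bound $\Psi_{ij}$ by $-4c_0kD_i(1+\sigma)$ plus an error. The errors
of each of the three classes will sum to at most $c_0k\DD$, apart from the positive
terms allowed in the statement.

\medskip\noindent\underline{Near pairs.}
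Here $|x|\ge\max\{k,R_1\}$, $\frac12|x|\le|y|\le2|x|$ and $\sigma\ge\delta|x|^2$. The
terms of $\Psi_{ij}$ that come from the two summands $2$ satisfy, by Young's
inequality,
\[
2(k+1)\lambda_i^k\,u_i\cdot A\tau y-k\lambda_i^{k+1}\sigma\le Cks_i\lambda_i^{k-1}.
\]
The right-hand side is at most $\frac{\delta k}8D_i\sigma$ unless $\lambda_i\le C/|x|$.
In that case $s_i\le\lambda_i^2|x|^2$ bounds it by $C_0^k|x|^{1-k}$. This defines
$C_0$.

Apart from $-kc_SD_i$, the remaining terms are
\[
\Psi'=(k+1)\lambda_i^k\bigl[s_j\,u_i\cdot A\tau y-s_i\,u_j\cdot A\tau x\bigr]
-\frac k2\lambda_i^{k+1}(s_i+s_j)\sigma .
\]
If $\lambda_j\le(1+\delta)\lambda_i$, then Lemma~\ref{lem:near} and
$(k+1)(1-\delta)\le k(1-\delta/2)$ give $\Psi'\le-\frac{\delta k}4D_i\sigma$. If
$\lambda_j>(1+\delta)\lambda_i$, the bracket is at most
\[
C|x||u_i||u_j|(|u_i|+|u_j|)\le C|x||y|\,\lambda_j|u_i||u_j| ,
\]
and we apply \eqref{eq:mean}. In both cases,
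\[
\Psi_{ij}\le-4c_0kD_i(1+\sigma)+C_0^k|x|^{1-k}
+Ck(1+\delta)^{-k/2}|x||y|\sqrt{D_iD_j}.
\]
The second term produces the source in the statement. For the third, note that
$\omega_i\le C(L)e^{\beta|x-y|^2}\sqrt{\omega_i\omega_j}$. Apply \eqref{eq:cell} with
$f_i=|x_i|\sqrt{\omega_iD_i}$, and then \eqref{eq:same}. The total is at most
$C(L)k(1+\delta)^{-k/2}\DD$. We choose $k_0(L)$ so that this is at most $c_0k\DD$ for
all $k\ge k_0(L)$.

\medskip\noindent\underline{A bound for arbitrary pairs.}
By \eqref{eq:sigma}, $|A\tau y|\le C|y|\sqrt\sigma$. Young's inequality gives
\begin{align*}
(k+1)\,u_i\cdot A\tau y-\tfrac k2\lambda_i\sigma&\le Ck\,s_i|y|^2/\lambda_i,\\
(k+1)\lambda_i^ks_i|u_j||A\tau x|&\le\tfrac14kc_SD_i+Ck\,\lambda_i^{k-1}s_is_j|x|^2 .
\end{align*}
With $\varrho=1+|x|+|y|$, it follows that
\begin{equation}\label{eq:crude}
\Psi_{ij}\le-\tfrac k2D_i\sigma-\tfrac34kc_SD_i+\mathcal R_{ij},\qquad
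\mathcal R_{ij}\coloneqq Ck\varrho^2(1+s_j)s_i\lambda_i^{k-1}.
\end{equation}

\medskip\noindent\underline{Far pairs.}
Either $\mathcal R_{ij}\le\frac14kc_SD_i$, or $\lambda_i^2\le C\varrho^2(1+s_j)$.
Consider the second case. If $s_j\le1$, then $\lambda_i\le C\varrho$ and
$s_i\le C\varrho^4$, so $\mathcal R_{ij}\le C(k)\varrho^{k+5}$. If $s_j>1$, then
$\lambda_i\le C\varrho|u_j|\le C\varrho^2\lambda_j$. Using
$s_is_j\le\varrho^2\lambda_i\lambda_j|u_i||u_j|$ and \eqref{eq:mean}, we get
$\mathcal R_{ij}\le C(k)\varrho^{k+3}\sqrt{D_iD_j}$. In all cases,
\[
\omega_i\Psi_{ij}\le-4c_0k\,\omega_iD_i(1+\sigma)
+C(k)\varrho^{k+5}e^{L\varrho}\Bigl(\omega(0)+\sqrt{\omega_iD_i\,\omega_jD_j}\Bigr).
\]
A far pair satisfies $R\le|x|+|y|\le3|x-y|/\delta$. Hence
$C(k)\varrho^{k+5}e^{L\varrho}\le\epsilon_Re^{\beta|x-y|^2}$, where $\epsilon_R\to0$
as $R\to\infty$ for fixed $L,k$. Apply \eqref{eq:cell} with $f_i=1$ and with
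$f_i=\sqrt{\omega_iD_i}$. The errors sum to at most $C\epsilon_R(\omega(0)M+\DD)$. We
fix $R=R(L,k)$ so that $C\epsilon_R\le c_0k$.

\medskip\noindent\underline{Central pairs.}
By Lemma~\ref{lem:balance}, $M\ge1$ and $\sum_jm_js_j\le M$. For fixed $i$ with
$|x_i|\le R$, therefore,
\[
\sum_{|x_j|\le R}m_je^{\ell_{ij}}\mathcal R_{ij}\le C(L,k)Ms_i\lambda_i^{k-1}
\le c_0kD_i+C(L,k)M^{(k+3)/2}.
\]
In the last step, the first term suffices unless $\lambda_i^2\le C(L,k)M$, and in that
case we use $s_i\le R^2\lambda_i^2$. Multiply by $m_i\omega_i$ and sum. Since
$Z_i\ge1$, we have $\sum_im_i\omega_iD_i\le\DD$, and $\omega_i\le e^{LR}\omega(0)$.
Adding the three classes completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uniform}}]
We work on the part of $[0,T]$ where the system exists. The constant $\kappa$ is fixed
in Step~3 and does not depend on $L_0$ or $k$. Put $L=L_0+1$ and $L_t=L_0-\kappa t$.
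Let $k\ge\max\{k_0(L),k_0(0),L,4\}$; we will enlarge $k$ depending only on $L$. Define
\[
\jb x=(k^2+|x|^2)^{1/2},\qquad \varphi=e^{L_t\jb x},\qquad \omega=\jb x^k\varphi .
\]
Then $\log\omega$ is $L$-Lipschitz in $x$ and decreasing in $t$. Let $D_i$ and $\DD$
refer to this $k$ and $\omega$, and set
\begin{gather*}
\EE=\sum_im_i\omega_iK_i\lambda_i^k+\sum_im_iK_i\lambda_i^{k+1},\\
\WW=\sum_{i,j}\pi_{ij}\sqrt{\varphi_i\varphi_j},\qquad
\YY=\sum_{i,j}\pi_{ij}\sqrt{\varphi_i\varphi_j}\,\jb{x_i}.
\end{gather*}
The logarithms of $\varphi$ and $\jb x\varphi$ are also $L$-Lipschitz. So
\eqref{eq:cell} and the arithmetic--geometric mean inequality give, with constants
independent of $k$,
\begin{equation}\label{eq:equiv}
\WW\le\sum_im_iZ_i\varphi_i\le C(L)\WW,\qquad
\sum_im_iZ_i\varphi_i\jb{x_i}\le C(L)\YY .
\end{equation}

\medskip\noindent\underline{Step 1: the entropy.}
Apply Proposition~\ref{prop:entropy} with $(\omega,k)$ and with $(1,k+1)$. For
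$|x|\ge k$ we have $\omega|x|^{1-k}\le2^k\varphi\jb x$. By \eqref{eq:equiv}, the first
source is at most $C(L)(2C_0)^k\YY$. The second is at most $C(k)M$. The second
application also provides the negative term $-c_0\sum_im_iZ_iD_i\lambda_i$.

It remains to account for the change of the weight. Since
$\frac{\d}{\d t}\omega_i\le L|u_i|\omega_i\le L\lambda_i|x_i|\omega_i$, it contributes
at most $\sum_iLm_i\omega_iZ_iD_i|x_i|$. We split the tokens into three groups.
\begin{itemize}
\item Tokens with $Z_i\ge e^{|x_i|}$ contribute at most $(L/c_S)\DD$, by item~1 of
Lemma~\ref{lem:balance}. This is at most $\frac12c_0k\DD$ for large $k$.
\item Tokens with $L\omega_i|x_i|\le c_0\lambda_i$ are absorbed by the negative term
just mentioned.
\item Any other token has $Z_i<e^{|x_i|}$ and $\lambda_i<L\omega_i|x_i|/c_0$. As
$D_i\le|x_i|^2\lambda_i^{k+3}$, it contributes at most $m_ie^{C(L,k)(1+|x_i|)}$. The
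total mass of its cube is at most
\[
Z_i\max_{j\sim i}e^{-\ell_{ij}}\le\exp\bigl(-\lambda_{\min}(A)|x_i|^2+C|x_i|\bigr).
\]
Summing over cubes, this group contributes at most $C(L,k)$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:Edot}
\dot\EE\le-\tfrac12c_0k\DD+C(L)(2C_0)^k\YY+C(L,k)M^{(k+4)/2}.
\end{equation}

\medskip\noindent\underline{Step 2: the weighted interaction energy.}
By symmetry in $i$ and $j$,
\[
\dot\WW+\kappa\YY=\sum_{i,j}\pi_{ij}\sqrt{\varphi_i\varphi_j}
\Bigl(2u_i\cdot Ax_j+L_t\frac{x_i\cdot u_i}{\jb{x_i}}\Bigr).
\]
Put $g_i=\jb{x_i}^{1/2}(1+|u_i|)$. Since $L_t\le k\le\jb{x_j}$, the last bracket is at
most $C|u_i|\jb{x_j}\le Ce^{\beta|x_i-x_j|^2}g_ig_j$. Apply \eqref{eq:cell} with
$f_i=\sqrt{\varphi_i}g_i$, and use $2g_ig_j\le g_i^2+g_j^2$. We obtain
\[
\dot\WW+\kappa\YY\le C_1\sum_{i\sim j}\pi_{ij}\sqrt{\varphi_i\varphi_j}\,\jb{x_i}(1+s_i),
\]
where $C_1$ depends on neither $L$ nor $k$. For $\Lambda\ge1$, the bound
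$|u_i|\le\lambda_i\jb{x_i}$ gives $s_i\le\Lambda^2+\Lambda^{-k}\jb{x_i}^{k+1}D_i$. For
$i\sim j$ we have $\varphi_j\le C(L)\varphi_i$, and
$\jb{x_i}^2\le Ck^2(1+\sigma_{ij})$ by \eqref{eq:same}. Hence
\begin{equation}\label{eq:Wdot}
\dot\WW\le\bigl(C_1(1+\Lambda^2)-\kappa\bigr)\YY+C(L)k^2\Lambda^{-k}\DD .
\end{equation}

\medskip\noindent\underline{Step 3: choice of the parameters.}
Take $\Lambda=8C_0$, $\kappa=C_1(1+\Lambda^2)+1$ and $\theta=(4C_0)^{-k}$. Add
\eqref{eq:Wdot} and $\theta$ times \eqref{eq:Edot}. The coefficient of $\YY$ is
$-1+C(L)2^{-k}$, and that of $\DD$ is $\theta\,(C(L)k^22^{-k}-\frac12c_0k)$. We fix
$k=k(L)$ so large that both are negative. From now on, constants may depend on
$L_0,T,H$. We have $\EE(0+)=0$, and $\WW(0)\le e^{L_0k}H$ by \eqref{eq:equiv}. With
$M^*(t)=\max_{[0,t]}M\ge1$, integration yields
\begin{equation}\label{eq:poly}
\WW(t)+\theta\EE(t)\le C\,M^*(t)^{(k+4)/2}.
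\end{equation}

\medskip\noindent\underline{Step 4: closing the estimate.}
By Cauchy--Schwarz and $\sum_im_iK_i\le M$,
\[
\dot M=2\sum_{i,j}\pi_{ij}\,u_i\cdot Ax_j
\le2\|A\|M\Bigl(\sum_j\frac{m_jZ_j}M|x_j|^2\Bigr)^{1/2}.
\]
The weights $m_jZ_j/M$ sum to one, and $|x_j|\le L_T^{-1}\log(e+\varphi_j)$. The
function $z\mapsto\log^2(e+z)$ is concave on $[0,\infty)$. Jensen's inequality,
\eqref{eq:equiv} and \eqref{eq:poly} therefore give
\[
\frac{\d}{\d t}\log M\le C\log(e+C\WW)\le C(1+\log M^*).
\]
Gronwall's lemma bounds $M^*$, and then \eqref{eq:poly} bounds $\WW$ and $\EE$. Since
$|u_i|^6\le1+|u_i|^{k+2}\le1+s_i\lambda_i^k\jb{x_i}^k$, we obtain \eqref{eq:uniform}.
In particular, positions and velocities stay bounded, so the system exists on all of
$[0,T]$.
\end{proof}

\section{Proofs for Section~\ref{sec:lifespan}}\label{app:lifespan}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}: existence}]
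\underline{Approximation.}
Fix a $G$-invariant norm $\|\cdot\|$. For large $n$, condition $\rho_0$ on
$\{\|a\|\le n\}$. Move each point by at most $1/n$ to one of finitely many nonzero
points, and average the resulting law over $G$. This gives finitely supported,
$G$-invariant laws $\rho_0^n$ that converge weakly to $\rho_0$. Because the
conditioned law is $G$-invariant, it can still be coupled to $\rho_0^n$ within
distance $1/n$. Under this coupling the scores $x\cdot Ay$ change by $O(1)$. Hence
\[
\sup_n\int e^{L_0|x|}Z_{\rho_0^n}\d\rho_0^n<\infty\qquad\text{for every }L_0<L_*(\rho_0).
\]
So \eqref{eq:uniform} holds uniformly in $n$ for each $L_0\in(\kappa T,L_*(\rho_0))$.
By \eqref{eq:tail}, $Z_i\ge1$ and Cauchy--Schwarz, so does \eqref{eq:moments}.

\medskip\noindent\underline{Compactness.}
Consider the fields
\[
Z^n(t,x)=\sum_jm_je^{x\cdot Ax_j}\ge1,\qquad
\Theta^n(t,x)=\sum_jm_je^{x\cdot Ax_j}s_j .
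\]
By \eqref{eq:moments}, these fields, all their $x$-derivatives, and $\partial_tZ^n$
are bounded on bounded sets, uniformly in $n$. With $p=Z^nu$, each token solves
\begin{equation}\label{eq:field}
\dot x=\frac p{Z^n},\qquad
\dot p+\alpha p=\Bigl(1+\frac{|p|^2}{2(Z^n)^2}\Bigr)\nabla Z^n+\frac12\nabla\Theta^n .
\end{equation}
Token norms are nondecreasing. By \eqref{eq:tail} at time $T$, all tokens outside a
set of mass $Ce^{-\beta R^2}$ stay in the ball of radius $R$. For these tokens,
$K=Z^n|u|^2$ satisfies
\[
\dot K\le u\cdot(2\nabla Z^n+\nabla\Theta^n)-|u|^2\partial_tZ^n\le C_R(1+K).
\]
Their paths $(x,u)$ are therefore uniformly bounded and uniformly Lipschitz. Thus the
laws of the paths are tight on $C([0,T];\R^{2d})$. Let $\Pi$ be the limit of a
subsequence.

\medskip\noindent\underline{The limit.}
By Fatou's lemma, $\Pi$ satisfies \eqref{eq:moments} and \eqref{eq:uniform}. By
uniform integrability, for each $t$ the fields and their $x$-derivatives converge
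locally uniformly to those of $\Pi$. The limit fields are $G$-invariant and smooth in
$x$, with all $x$-derivatives continuous in $t$, and $Z$ is $C^1$. Skorokhod's
representation and dominated convergence show that $\Pi$-almost every path solves the
integral form of \eqref{eq:field} for the limit fields, with $p(0)=0$. This ODE is
locally Lipschitz. Hence the path is $C^1$ and is a measurable, $G$-equivariant
function of its starting point, whose law is $\rho_0$. We have found a symmetric
solution. By \eqref{eq:uniform}, it has finite energy and
$L_*(\rho_t)\ge L_*(\rho_0)-\kappa t$.

By \eqref{eq:uniform} and H\"older's inequality, the pairs with
$|u_i|+|x_i|+|x_j|>R$ contribute to $\sum\pi_{ij}(1+s_i)$ an amount that tends to zero
as $R\to\infty$, uniformly in $n$ and $t$. So item~2 of Lemma~\ref{lem:balance} passes
to the limit and gives the energy identity. This proves item~1 and the lower bound in
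item~2. If $L_*(\rho_0)=\infty$, a diagonal subsequence as $T\to\infty$ gives a global
solution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}: upper bound on the lifespan}]
Let $(X,U)$ be a symmetric finite-energy solution on $[0,T]$. We show
$L_*(\rho_0)\ge\kappa'T$, which completes items~2 and~3. Write $q=X\cdot P$,
$Z=Z_{\rho_t}(X)\ge1$ and $\ell=X(a)\cdot AX(b)$. As in Lemma~\ref{lem:balance},
pairing $b$ with $-b$ gives
\begin{equation}\label{eq:q}
\dot q(a)+\alpha q(a)=Z|U(a)|^2
+\frac12\int\bigl(2+|U(a)|^2+|U(b)|^2\bigr)e^\ell\,\ell\tanh\ell\d\rho_0(b).
\end{equation}
In particular $q\ge0$, and $|X|$ is nondecreasing. Since
$\int e^\ell\ell\tanh\ell\d\rho_0=\int e^\ell\ell\d\rho_0\ge Z\log Z$, we also have
\begin{equation}\label{eq:qlow}
\dot q+\alpha q\ge Z|U|^2+Z|U|\log Z .
\end{equation}

Use a grid of side $\varepsilon\le1$. Let $I$ be a cube with center $z$, and put
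$r=|z|$, $h=z\cdot Az$ and $m=\rho_0(I)$. For $r\ge1$ we have
$|a\cdot Ab-h|\le C_2\varepsilon r$ on $I\times I$, where $C_2$ depends only on $A$.
We claim that for all large $r$,
\begin{equation}\label{eq:claim}
m^2e^h\le Cr^2e^{-(\kappa'T-C_2\varepsilon)r}.
\end{equation}
Here $\kappa'$ depends only on $A$, while $c$ and $C$ may depend on the solution. The
claim is clear if $m\le e^{-3h/4}$, so assume the opposite. Put
$R=(\|A\|/\beta)^{1/2}r$. By \eqref{eq:tail},
$\rho_0(|X_T|>R)\le Ce^{-\|A\|r^2}\le m/2$. Hence
$\Omega=\{a\in I:|X_T(a)|\le R\}$ has mass at least $m/2$.

\medskip\noindent\underline{Initial gain of momentum.}
For $a,b\in\Omega$ we have
$|\dot\ell|\le\|A\|R\cdot\frac12(2+|U(a)|^2+|U(b)|^2)$. Let $t_1$ be the first time at
which $\ell=\ell(0)-1$, or $T/2$ if that is earlier. For large $r$, in either case,
\[
\int_0^{t_1}\tfrac12\bigl(2+|U(a)|^2+|U(b)|^2\bigr)\d t\ge\frac1{\|A\|R},
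\qquad e^\ell\ell\tanh\ell\ge e^{h-C_2\varepsilon r}\ \text{ on }[0,t_1].
\]
Integrate \eqref{eq:q} in time and keep only $b\in\Omega$. For a.e.\ $a\in\Omega$, the
function $y=q(a)/R$ then satisfies
\begin{equation}\label{eq:kick}
y(t)\ge c\,r^{-2}m\,e^{h-C_2\varepsilon r}\ge e^{h/5}\qquad(T/2\le t\le T).
\end{equation}

\medskip\noindent\underline{Exponential growth.}
We have $y\le|P|=Z|U|$. If $Z\ge\sqrt y$, the second term in \eqref{eq:qlow} is at
least $\frac12y\log y$. If $Z<\sqrt y$, the first is at least
$y^2/Z\ge y^{3/2}\ge\frac12y\log y$. On $[T/2,T]$, therefore,
\[
\frac{\d}{\d t}\log y\ge\frac h{10R}-\alpha\ge2\kappa'r-\alpha,\qquad
\kappa'\coloneqq\frac{\lambda_{\min}(A)}{20}\Bigl(\frac\beta{\|A\|}\Bigr)^{1/2}.
\]
With \eqref{eq:kick}, this gives $|P_T|\ge cr^{-2}me^{h-C_2\varepsilon r+\kappa'Tr}$
on $\Omega$. Finite energy implies $\int|P_T|\d\rho_0<\infty$. Integrating over
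$\Omega$ proves \eqref{eq:claim}.

Finally, \eqref{eq:cell} with $f=e^{L|x|/2}$ yields
\[
\int e^{L|x|}Z_{\rho_0}\d\rho_0\le C\sum_Im^2e^{h+(L+C_2\varepsilon)r}.
\]
By \eqref{eq:claim}, the sum converges if $L+2C_2\varepsilon<\kappa'T$. Since
$\varepsilon$ is arbitrary, $L_*(\rho_0)\ge\kappa'T$.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

In this appendix $\|a\|=|\Sigma^{-1/2}a|$, with inner product $(\cdot,\cdot)$, and
$J=\Sigma A$. Thus $a\cdot Ab=(Ja,b)$ and $\|Ja\|\le\vartheta\|a\|$. Put
$\zeta=(1-\vartheta)^2/2$ and let $0<\varepsilon\le\zeta/20$. Constants may depend on
$A$, $\rho_0$ and $\varepsilon$. Assumption (S) holds with one-dimensional blocks. Let
$\nu$ be $\rho_0$ or, for large $n$, the law $\rho_0^n$ built in
Appendix~\ref{app:lifespan} from this norm. Uniformly in $\nu$,
\begin{equation}\label{eq:gtail}
\nu(\|b\|\ge\varrho)\le Ce^{-(1/2-\varepsilon)\varrho^2}.
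\end{equation}
The next lemma says that distant tokens attend mostly to tokens of smaller norm. It
holds for any signs of the entries of $A$.

\begin{lemma}[Attention points inward]\label{lem:inward}
There is $R_\varepsilon$ with the following property. Let $R\ge R_\varepsilon$, and
suppose that $\|X(b)-b\|\le\varepsilon\max\{\|b\|,R\}$ for $\nu$-a.e.\ $b$. Let
$w(a,b)=e^{X(a)\cdot AX(b)}/Z_{X_\#\nu}(X(a))$. Then for $\nu$-a.e.\ $a,b$ with
$\|a\|\le R$,
\begin{gather}
w(a,b)\le\exp\bigl((\tfrac12-\zeta+7\varepsilon)\max\{\|b\|,R\}^2\bigr),\label{eq:w}\\
\int_{\|b\|\ge(1-\varepsilon)R}\|b\|^3\,w(a,b)\d\nu(b)\le e^{-(\zeta-10\varepsilon)R^2}.
\label{eq:wtail}
\end{gather}
\end{lemma}

\begin{proof}
Let $\varrho=\max\{\|b\|,R\}$. Then $|X(a)\cdot AX(b)-(Ja,b)|\le3\varepsilon R\varrho$.
The ball $\|b-Ja\|\le2$ has $\nu$-mass at least $ce^{-(\|Ja\|+1)^2/2}$. For
$\nu=\rho_0^n$, this uses $\|Ja\|+1\le\vartheta(n+1)+1\le n$. For large $R$ the ball
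lies in $\{\|b\|\le R\}$, and integrating over it gives
\[
\log Z_{X_\#\nu}(X(a))\ge\tfrac12\|Ja\|^2-3\varepsilon R^2-3R-C
\ge\tfrac12\|Ja\|^2-4\varepsilon R^2 .
\]
Hence $\log w\le\|Ja\|\varrho-\frac12\|Ja\|^2+7\varepsilon\varrho^2$. Since
$\|Ja\|\le\vartheta\varrho$ and $\vartheta-\vartheta^2/2=\frac12-\zeta$, this is
\eqref{eq:w}. For \eqref{eq:wtail}, combine \eqref{eq:w} with \eqref{eq:gtail}. The
region $(1-\varepsilon)R\le\|b\|\le R$ contributes at most
$CR^3e^{-(\zeta-9\varepsilon)R^2}$. A shell $\varrho\le\|b\|\le\varrho+1$ with
$\varrho\ge R$ contributes at most $Ce^{-(\zeta-9\varepsilon)\varrho^2}$. Summing
these proves the claim for large $R$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
\underline{The velocity bound.}
By Example~\ref{ex:gauss} and Appendix~\ref{app:lifespan}, a subsequence of the
symmetric token systems started from $\rho_0^n$ converges to a global symmetric
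finite-energy solution. The velocity bound is a closed condition on paths. It therefore
suffices to prove it for these systems, uniformly in $n$, and we may take $A\succ0$.

Let $w_{ij}=e^{\ell_{ij}}/Z_i$. From $s_i=K_i/Z_i$, \eqref{eq:K} and \eqref{eq:sym},
\[
\dot s_i+2\alpha s_i=\sum_jm_jw_{ij}
\bigl[(2+s_j-s_i)\,u_i\cdot A\tau_{ij}x_j-2s_i\,u_j\cdot A\tau_{ij}x_i\bigr].
\]
The blocks are one-dimensional and $x_i^ru_i^r\ge0$, so
\[
u_i\cdot A\tau_{ij}x_j=\sum_rA_{rr}u_i^rx_j^r\tanh(A_{rr}x_i^rx_j^r)\ge0 .
\]
The same holds with $i$ and $j$ exchanged. Therefore
\begin{equation}\label{eq:max}
\dot s_i\le C|u_i|\sum_jm_jw_{ij}(2+s_j-s_i)_+|x_j| .
\end{equation}
Fix $T$, and take $\varepsilon=\zeta/20$ and $\mu=2/|\log(1-\varepsilon)|$. Set
$R(t)=R_0e^{\gamma t}$ and $R_j=\max\{\|a_j\|,R(t)\}$. We claim that, if $\gamma$ and
then $R_0$ are large enough,
\begin{equation}\label{eq:barrier}
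s_j<R(t)^2+\mu\log R_j\qquad\text{for all $j$ and all }t\le T.
\end{equation}
Suppose that equality first occurs at time $t$, for the token $i$. Up to that time
$|u_j|\le2R_j$, and at time $t$,
\[
\|x_j-a_j\|\le C\bigl(R(t)/\gamma+T\sqrt{\mu\log R_j}\bigr)\le\varepsilon R_j .
\]
So Lemma~\ref{lem:inward} applies with $R=R_i$. Moreover,
$2+s_j-s_i\le2+\mu\log(R_j/R_i)$, which is positive only if $R_j>(1-\varepsilon)R_i$.

By \eqref{eq:wtail}, the tokens with $\|a_j\|\ge(1-\varepsilon)R_i$ contribute at most
$CR_ie^{-\zeta R_i^2/2}\le C$ to \eqref{eq:max}. Any other token that contributes has
$R_j=R(t)$, and it exists only if $R_i\le2R(t)$. These tokens contribute at most
$CR(t)^2$. Thus $\dot s_i\le CR(t)^2$, with $C$ independent of $\gamma$, $R_0$ and
$n$. On the other hand, a first contact requires $\dot s_i\ge2\gamma R(t)^2$. For
$\gamma>C/2$ this is a contradiction. Hence \eqref{eq:barrier} holds. It implies the
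velocity bound, and in particular the solution is sublinear.

\medskip\noindent\underline{Consistency.}
Now let $(X,U)$ be \emph{any} sublinear solution, and let $A$ have its original signs.
Take $\varepsilon$ small and $R^2=2(1+3\varepsilon)\log N$. By \eqref{eq:gtail}, the
event $\mathcal A=\{\max_i\|a_i\|\le R\}$ has probability tending to one. By
sublinearity, for large $N$ Lemma~\ref{lem:inward} applies to $X_t$ for all $t\le T$.
For $\|a\|\le R$, the function $F_t(a,b)=F(X_t(a),U_t(a),X_t(b),U_t(b))$ is bounded by
$C\max\{\|b\|,R\}^3$.

The paths $(X(a_i),U(a_i))$ solve the $N$-token system up to the errors
\[
\epsilon_i(t)=\frac{\frac1N\sum_jw_t(a_i,a_j)F_t(a_i,a_j)}{\frac1N\sum_jw_t(a_i,a_j)}
-\int w_t(a_i,b)F_t(a_i,b)\d\rho_0(b)
\]
in the accelerations. Fix $i$ and $t$, and condition on $a_i$ with $\|a_i\|\le R$. For
$j\ne i$, the vectors
\[
\mathbf 1_{\{\|a_j\|\le R\}}\,w_t(a_i,a_j)\bigl(1,F_t(a_i,a_j)\bigr)
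\]
are independent and identically distributed. By \eqref{eq:w} and $\int w_t\d\rho_0=1$,
both their norms and their second moments are at most $N^{1-2\zeta+O(\varepsilon)}$. By
Bernstein's inequality, their average is within $N^{-\zeta+O(\varepsilon)}$ of its
mean, except with probability $C\exp(-N^\varepsilon)$. The truncation changes the mean
by at most $N^{-2\zeta+O(\varepsilon)}$, by \eqref{eq:wtail}. The term $j=i$ changes
the average by the same order.

Thus the probability that $\mathcal A$ holds and
$|\epsilon_i(t)|>N^{-\zeta+O(\varepsilon)}$ is at most $C\exp(-N^\varepsilon)$. On
$\mathcal A$ we always have $|\epsilon_i(t)|\le CR^3$. A union bound over $i$,
Fubini's theorem and Markov's inequality show that, with probability tending to one,
$\mathcal A$ holds and
\begin{equation}\label{eq:cons}
\int_0^T\max_i|\epsilon_i(t)|\d t\le N^{-\zeta+O(\varepsilon)}.
\end{equation}

\medskip\noindent\underline{Stability.}
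Write $|\cdot|_\infty$ for the maximum over tokens. On $\mathcal A$, the unit
neighborhood of the mean-field paths lies in a convex set
$\{|x|_\infty\le CR,\ |u|_\infty\le\bar u\}$, where $1\le\bar u=o(R)$ by sublinearity.
On this set $|F|\le CR\bar u^2$. The derivatives of $F$ are bounded by $C\bar u^2$ in
the positions and by $CR\bar u$ in the velocities. A change $\Delta x$ of the positions
changes each row of softmax weights by at most $CR|\Delta x|_\infty$ in $\ell^1$.
Hence the right-hand side of the $N$-token system changes by at most
\[
C\bigl(R^2\bar u^2|\Delta x|_\infty+R\bar u|\Delta u|_\infty\bigr).
\]
Let $(\Delta x,\Delta u)$ now be the difference between the $N$-token solution and the
mean-field paths, and put $E=R\bar u|\Delta x|_\infty+|\Delta u|_\infty$. As long as
$E\le1$,
\[
E(t)\le\Bigl(CR\bar u+\max_{[0,T]}\alpha\Bigr)\int_0^tE\d s+\int_0^t\max_i|\epsilon_i|\d s .
\]
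Since $R\bar u=o(\log N)$, Gronwall's lemma and \eqref{eq:cons} give
$E\le N^{-\zeta+O(\varepsilon)+o(1)}$. For small $\varepsilon$ and large $N$ this is
at most $N^{-\eta}<1$. So $E$ never reaches $1$, the $N$-token solution exists on
$[0,T]$, and item~2 follows.

\medskip\noindent\underline{Uniqueness.}
The last two steps apply to every sublinear solution. Evaluated at $a_1$, any two of
them are thus within $2N^{-\eta}$ of each other on $[0,T]$, with probability tending
to one. Since the law of $a_1$ is $\rho_0$ for all $N$, they agree
$\rho_0$-almost everywhere.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:control}}]
For the law $\NN(0,\Sigma_t)$, the softmax average of $Ay$ at $x$ is $A\Sigma_tAx$.
Hence $X_t(a)=\operatorname{diag}(g_r(t))\,a$ is a solution if each $g=g_r$ satisfies
\[
\ddot g+\alpha\dot g=cg^3,\qquad g(0)=1,\quad\dot g(0)=0,\qquad c=A_{rr}^2\Sigma_{rr}>0 .
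\]
Then $\dot g\ge0$ and $g\ge1$, and $v=\dot g/g^2$ solves $\dot v=(c-2v^2)g-\alpha v$.
Since $\alpha$ is bounded, there is $v_0>0$ such that $\dot v\ge c/2$ whenever
$v\le v_0$. If $g$ were global, then $\frac{\d}{\d t}(1/g)=-v\le-v_0$ for all large
$t$, which is impossible. Since $\ddot g\le cg^3$, the solution continues as long as
$g$ is bounded. So some variance $g_r^2\Sigma_{rr}$ tends to infinity in finite time.
\end{proof}

\end{document}
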